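# Hyperequivalence of Recursively Specified Logic Program Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A module that calls itself, creating new atoms at each call, specifies an infinite family of finite propositional programs. We ask whether two versions of such a module, with the same call structure, are hyperequivalent throughout the family. Contexts are restricted by finite head and body alphabets, which may grow with the program, and models are compared on a set of visible atoms that contains the body alphabet. We consider stable, supported and supported minimal models, disjunctive and normal contexts, and all bounds on the numbers of head atoms, body atoms, write-only atoms and hidden write-only atoms. In every case we show that the problem is either in 4EXPTIME or $\Pi^0_1$-complete. It is decidable exactly when hyperequivalence of individual programs can be characterized in monadic second-order logic. In particular, if both alphabets equal the set of visible atoms, stable-equivalence is 4EXPTIME-complete for disjunctive modules and contexts, but undecidable for normal modules and contexts.

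## 1 Introduction

We study the problem of verifying, for all sizes at once, that one version of a recursively specified module can replace another. Our main result determines when this problem is decidable under the semantics of stable, supported and supported minimal models.

Programs $P$ and $Q$ are *hyperequivalent* relative to a class of contexts if $P\cup R$ and $Q\cup R$ have the same models for every $R$ in the class. Strong equivalence (Lifschitz et al. 2001) and uniform equivalence (Eiter and Fink 2003) are the best known cases. Woltran (2008) unified them by means of the classes $\mathcal{HB}(A,B)$ of programs with head atoms in $A$ and body atoms in $B$. He also showed that it makes no difference whether contexts are disjunctive or normal. Truszczyński and Woltran (2008; 2009) extended the theory to supported and supported minimal models and classified its complexity for finite and cofinite alphabets.

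Two implementations of a module usually have different auxiliary atoms, so their models should be compared on a set $V$ of visible atoms only. For stable models, such projection was studied by Eiter, Tompits and Woltran (2005) and by Oetsch et al. (2007). Truszczyński and Woltran (2009) asked for corresponding results for the other two semantics. They also proposed programming environments that tell a programmer in which contexts a change to a module is harmless.

These results concern a single pair of propositional programs, whereas a programmer changes a description from which programs of every size are generated. For descriptions given by programs with variables, even uniform equivalence is undecidable (Eiter, Fink, Tompits and Woltran 2005). We consider descriptions given by modules that instantiate one another, in the manner of templates (Ianni et al. 2004), with alternatives and recursion allowed. Iterated families of classical formulas were studied in a similar spirit by Aravantinos et al. (2011).

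We assume that $B\subseteq V$ and that both versions have the same call structure. For each of $|A|$, $|B|$, $|A\setminus B|$ and $|A\setminus V|$ we either fix a bound or leave it unbounded. We prove the following.

* With disjunctive contexts, under each semantics, the problem is undecidable exactly when $|A\setminus V|$ is unbounded.
* With normal contexts, it is always decidable for supported models. For supported minimal models, it is undecidable exactly when $|B|$ is unbounded and $|A\setminus B|\ge2$ is allowed.
* With normal contexts and stable models, it is undecidable exactly when $|B|$ is unbounded and $|A|\ge2$ is allowed. If the modules are normal too, it is undecidable exactly when both $|A|$ and $|B|$ are unbounded.

All decidable cases are in 4EXPTIME, and some are complete for that class. The classification also tells us when hyperequivalence with projection has a characterization of the customary kind, that is, by a fixed condition that quantifies over interpretations. In the decidable cases we construct one. In the others none exists, even in full monadic second-order logic (MSO).

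Our upper bounds use tree automata (Thatcher and Wright 1968; Courcelle 1990). Gottlob et al. (2010) applied the related MSO method to individual programs of bounded treewidth. Without projection, decidability for disjunctive contexts follows readily from this method and the published characterizations. With projection, the issue is whether the quantifier over contexts can be eliminated. Our elimination adapts the counterexample programs of Eiter, Tompits and Woltran (2005) and the order on interpretations of Woltran (2008). The lower bounds use saturation (Eiter and Gottlob 1995) and the simulation of $n$ tape cells by the $n$-th member of a family (Apt and Kozen 1986). Further sources are given where they are used.

## 2 Motivation

**Example 1.** Let $P_n=\{o\leftarrow a_i \mid i\le n\}$. To limit the number of rules per head atom, a programmer replaces it by
$$Q_n=\{o\leftarrow t_1\}\cup\{t_i\leftarrow a_i;\ \ t_i\leftarrow t_{i+1}\mid i\le n\},$$
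where the atoms $t_i$ are local. Both families arise from one module $N(o,t)$. It either does nothing, or creates atoms $a$ and $t'$, contributes rules, and calls $N(o,t')$. The old version contributes $o\leftarrow a$, and the new one contributes $t\leftarrow a$ and $t\leftarrow t'$. We would like a single test that certifies the change for every $n$. ∎

Truszczyński and Woltran (2009) distinguish two roles of a module. A module may *define* atoms, which contexts can read but not derive. Then $A\subseteq B$. It may also *complete* definitions begun elsewhere, and then contexts can derive the atoms concerned but not read them. We call the atoms of $A\setminus B$ *write-only*, and those of $A\setminus V$ *hidden write-only*.

Once local atoms are hidden, the syntax of contexts matters as well.

**Example 2.** Let $A=B=V=\{a_1,a_2,b_1,b_2\}$, and let both programs contain $\leftarrow \mathit{not}\ v$ for all $v\in V$. The other rules of $P$ are $b_1\leftarrow a_1$ and $b_2\leftarrow a_2$. The program $Q$ chooses one of two local atoms $x,\bar x$ and contains
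$$b_1\leftarrow a_1,x;\qquad b_2\leftarrow a_2,\bar x;\qquad b_1\leftarrow a_1,a_2;\qquad b_2\leftarrow a_1,a_2 .$$
Under stable models no normal context separates the programs. One of $a_1,a_2$ is derived first, and $Q$ can guess which. The context $\{a_1\vee a_2;\ a_2\leftarrow b_1;\ a_1\leftarrow b_2\}$ does separate them, as it yields a stable model with $P$ and none with $Q$. ∎

Thus normal contexts bring orders of derivation into the problem. In Section 6 we use such orders to encode computations.

## 3 Technical Preliminaries

**Programs and semantics.** A program is a finite set of rules
$$a_1\vee\dots\vee a_k\leftarrow b_1,\dots,b_m,\mathit{not}\ c_1,\dots,\mathit{not}\ c_n \qquad (k,m,n\ge 0).$$
We treat heads as sets. A rule is a *constraint* if $k=0$, *normal* if $k\le1$, and *positive* if $n=0$. We write $Y|_X$ for $Y\cap X$ and $\subset$ for proper inclusion.

The reduct $P^Y$ is obtained by deleting the rules with some $c_i\in Y$ and dropping the negative literals from the others. A set $Y$ is a *stable* model of $P$ if it is a minimal model of $P^Y$. The program $P$ *supports* $a$ in $Y$ if some rule has its body true in $Y$ and has $a$ as its only head atom in $Y$. A model $Y$ is *supported* if $P$ supports all its atoms in $Y$. It is *supported minimal* if it is also a minimal model of $P$. Stable models are supported minimal. We speak of $\sigma$-models, where $\sigma$ is supp, suppmin or stable.

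*Shifting* replaces a disjunctive rule by one normal rule for each head atom, with the other head atoms negated in the body. It preserves models and support.

**Instances.** An *instance* consists of a finite set $U$ of atoms, programs $P,Q$ over $U$, and sets $A,B,V\subseteq U$ with $B\subseteq V$. Atoms of $U\setminus(A\cup V)$ are *local*. A context $R$ *separates* $P$ and $Q$ if the $\sigma$-models of $P\cup R$ and of $Q\cup R$ yield different sets of restrictions to $V$. The instance is *$\sigma$-equivalent* relative to a class of contexts if no context in the class separates $P$ and $Q$.

**Module systems.** A *system* has finitely many module names, each with a list of formal parameters and finitely many *definitions*. The name Main has no parameters. A definition lists:

1. new atoms, each labelled by its membership in $A$, $B$ and $V$; these and the parameters form the *scope* of the definition;
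2. two sets of rules over the scope, one for $P$ and one for $Q$;
3. a sequence of calls to modules, each having distinct atoms of the scope as actual parameters.

An *expansion* is a finite tree of definitions. Its root defines Main, and the children of a node define the modules that the node calls. We take fresh copies of the new atoms at each node, substitute actual for formal parameters, and collect the rules. The result is an instance, which we identify with the expansion.

**Decision problems.** A *profile* is a tuple $\pi=(\alpha,\beta,\omega,\eta)$ over $\mathbb N\cup\{\infty\}$ with $\eta\le\omega\le\alpha$. An instance *respects* $\pi$ if
$$|A|\le\alpha,\qquad |B|\le\beta,\qquad |A\setminus B|\le\omega,\qquad |A\setminus V|\le\eta .$$
The condition on $\pi$ loses nothing, since $A\setminus V\subseteq A\setminus B\subseteq A$.

For a fixed profile $\pi$, the input of the problem $\sigma_D(\pi)$ is a system whose expansions all respect $\pi$. The question is whether every expansion is $\sigma$-equivalent relative to $\mathcal{HB}(A,B)$. In the problem $\sigma_N(\pi)$, only the normal programs in $\mathcal{HB}(A,B)$ serve as contexts. A superscript $n$ indicates that $P$ and $Q$ are normal. By shifting, the superscript is immaterial for supp and suppmin. All these problems are in $\Pi^0_1$, since one can search for an expansion and a separating context.

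**Witnesses.** A *witness* is a pair $(R,Y)$ such that $Y$ is a $\sigma$-model of $P\cup R$ and no $\sigma$-model of $Q\cup R$ agrees with $Y$ on $V$. An instance fails to be equivalent exactly when it has a witness, possibly after exchanging $P$ and $Q$. All our upper-bound arguments are symmetric in $P$ and $Q$.

For stable models, if $(R,Y)$ is a witness then so is $(R^Y,Y)$, because $R^{Y'}=R^Y$ whenever $Y'|_V=Y|_V$. *In the upper-bound arguments for stable models, all contexts are therefore taken to be positive.*

A context *rejects* a pair $(X,Z)$ of sets if one of its rules has its body true in $X$ and its head disjoint from $Z$. The *obligations* of $(P,Y)$ are the following pairs:

* for supp, the pairs $(Y,Y\setminus\{a\})$, where $a\in Y$ and $P$ does not support $a$ in $Y$;
* for suppmin, those pairs and also the pairs $(Z,Z)$, where $Z\subset Y$ and $Z\models P$;
* for stable, the pairs $(Z,Z)$, where $Z\subset Y$ and $Z\models P^Y$.

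**Lemma 1.** *A set $Y$ is a $\sigma$-model of $P\cup R$ if and only if $Y\models P$, $R$ does not reject $(Y,Y)$, and $R$ rejects every obligation of $(P,Y)$.*

*Proof.* The context $R$ rejects $(Z,Z)$ exactly when $Z\not\models R$. If $Y\models R$ and $a\in Y$, then $R$ rejects $(Y,Y\setminus\{a\})$ exactly when it supports $a$ in $Y$. For positive $R$ we have $R^Y=R$. The claim now follows from the definitions. ∎

Call a pair $(X,Z)$ *relevant* to $Y$ if $X=Z$ or $X|_B=Y|_B$.

**Lemma 2.** *Let $(R,Y)$ be a witness, and let $R'$ be a context such that*

1. *every pair relevant to $Y$ that is rejected by $R'$ is rejected by $R$;*
2. *$R'$ rejects every obligation of $(P,Y)$;*
3. *if $Y'|_V=Y|_V$ and $R$ rejects $(Y',Y')$, then so does $R'$.*

*Then $(R',Y)$ is a witness.*

*Proof.* By (1), (2) and Lemma 1, $Y$ is a $\sigma$-model of $P\cup R'$. Suppose that $Y'$ is a $\sigma$-model of $Q\cup R'$ with $Y'|_V=Y|_V$. By (3), $R$ does not reject $(Y',Y')$. The obligations of $(Q,Y')$ are relevant to $Y$, so $R$ rejects them by (1). Hence $Y'$ is a $\sigma$-model of $Q\cup R$, a contradiction. ∎

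Let $\mathit{body}(X)$ be the conjunction of the atoms in $X|_B$. For supp and suppmin, it also includes $\mathit{not}\ b$ for all $b\in B\setminus X$. Define the rule
$$r(X,Z):\qquad (A\setminus Z)\leftarrow \mathit{body}(X).$$
It rejects $(X,Z)$, and it has the following property.

$(\ast)$ *If $R\in\mathcal{HB}(A,B)$ rejects $(X,Z)$, then $R$ rejects every pair that $r(X,Z)$ rejects.*

Indeed, the rejecting rule of $R$ has its head contained in $A\setminus Z$, and its body literals occur in $\mathit{body}(X)$.

For a witness $(R,Y)$ with $R$ normal, let $R_Y$ consist of the rules $a\leftarrow\mathit{body}(Y)$, where $a$ is the head of a rule of $R$ whose body is true in $Y$. Every pair rejected by $R_Y$ is rejected by $R$. No constraint of $R$ has its body true in $Y$, so the converse holds for the pairs $(X,Z)$ with $X|_B=Y|_B$. Thus $R_Y$ satisfies conditions (1) and (3) of Lemma 2.

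**Monadic conditions.** We use formulas whose variables range over subsets of $U$. The *basic statements* are:

* a given Boolean combination of variables and of $A,B,V$ is empty;
* $X$ is a singleton;
* $Z\models P^Y$;
* some rule of $P$ with head $H$ has its body true in $Y$ and satisfies $\emptyset\ne H\cap Y\subseteq X$;
* the last two statements with $Q$ in place of $P$.

A $\Sigma_k$ formula has $k$ alternating blocks of quantifiers, the first existential, followed by a Boolean combination of basic statements. $\Pi_k$ formulas are defined dually. Note that $Y\models P$ is the same as $Y\models P^Y$, and that being an obligation of $(P,Y)$ or of $(Q,Y)$ is $\Sigma_1$. The next lemma is a standard application of tree automata, and we prove it in the appendix.

**Lemma 3.** *For a fixed $\Sigma_k$ sentence, $k\ge1$, deciding whether some expansion of a given system satisfies it is in $k$-EXPTIME.*

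We call one of our problems *tame* if, among the instances that it allows, a single $\Sigma_4$ sentence defines those that are not equivalent. Tame problems are in 4EXPTIME.

A *scheme* assigns a context to an instance, a set $Y$ and a fixed number of further sets. We require that "the context rejects $(X,Z)$" be expressed by a $\Sigma_1$ formula in $X$, $Z$ and these parameters.

**Lemma 4.** *Suppose that finitely many schemes produce only contexts allowed by a problem. Suppose also that for every witness $(R,Y)$ one of them produces, from $Y$ and suitable further sets, a context $R'$ such that $(R',Y)$ is a witness. Then the problem is tame. In particular, a problem with normal contexts is tame if $R'$ can always be chosen with a bounded number of distinct bodies.*

*Proof.* Fix a scheme. By Lemma 1, "$Y'$ is a $\sigma$-model of $Q\cup R'$" is expressed by a $\Pi_2$ formula $M_Q(Y')$. The same holds for $P$. The sentence
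$$\exists Y\,\exists(\text{further sets})\,\big[M_P(Y)\wedge\forall Y'\,(Y'|_V=Y|_V\rightarrow\neg M_Q(Y'))\big]$$
has a $\Sigma_4$ prenex form. We take the disjunction over all schemes and both orders of $P$ and $Q$.

For the last claim, describe each body by two subsets of $B$ (one, if contexts are positive). Describe the heads that occur with it by a set $T\subseteq A$. Use one scheme for each choice of the bodies that also form a constraint. The context rejects $(X,Z)$ exactly when some body is true in $X$ and either forms a constraint or has $T\not\subseteq Z$. ∎

**Regular properties.** Our lower bounds start from systems without rules, called *frames*. A frame has finitely many *global* atoms, which Main creates and which are passed to every call. It also has finitely many *tracks*, and every node creates one atom per track. The expansions of a *chain frame* are the paths with $n\ge2$ nodes. Those of a *tree frame* are the finite trees with at most two children per node.

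A property of truth assignments to these atoms is *regular* if a nondeterministic bottom-up automaton recognizes it. Automata are given with bit strings as states and with Boolean circuits for transitions and acceptance. We can store the state of each node in atoms created by its parent (the root creates its own), and name each gate by an atom. This yields, in polynomial time, auxiliary atoms and clauses, each clause lying within the scope of one definition. An assignment has the property exactly when it extends to a model of the clauses.

To *guess* an assignment with a regular property, we write these clauses as constraints. For every atom $x$ concerned, auxiliary ones included, we add $x\leftarrow\mathit{not}\ \bar x$ and $\bar x\leftarrow\mathit{not}\ x$ with a new local atom $\bar x$. In any supported model, exactly one of $x,\bar x$ is true.

**Machines.** Let $\mathcal M$ be a deterministic Turing machine that starts on a blank one-way tape and either halts or visits every cell. Non-halting of such machines is $\Pi^0_1$-hard, since any machine can be made to keep a growing step counter.

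A *configuration* on $n$ cells is written as a word of length $n$ over an alphabet $\Gamma$, with one letter carrying the head and the state. Every letter also carries a parity bit, which is the same in all cells. We write $c\to c'$ for a step of $\mathcal M$ within the $n$ cells, and let every step flip the parity. In a chain frame with one track per letter, a configuration is a set of $n$ atoms, and the relation $\to$ is regular.

A configuration is *full* if its head is on the last cell. A number $n\ge 2$ is *safe* if no full configuration is reachable from the initial configuration $c_0$ on $n$ cells. Thus $\mathcal M$ halts if and only if some $n$ is safe.

## 4 Supp-equivalence

For disjunctive contexts, the arguments for supported models apply to the other two semantics as well, so we state them for all three.

**Theorem 1.** *If $\eta<\infty$, then $\sigma_D(\pi)$ is tame for each semantics $\sigma$.*

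*Proof.* Let $(R,Y)$ be a witness. Let $Y_1,\dots,Y_k$ be those sets of the form $Y|_V\cup D$, with $D\subseteq A\setminus V$, that are not models of $R$. Then $k\le2^\eta$. Put
$$R'=\{r(X,Z)\mid (X,Z)\text{ is an obligation of }(P,Y)\}\cup\{r(Y_j,Y_j)\mid j\le k\}.$$
Condition (1) of Lemma 2 follows from $(\ast)$, and (2) is immediate. For (3), let $Y'|_V=Y|_V$ and $Y'\not\models R$. Then $Y'$ agrees on $A\cup B$ with some $Y_j$, and $r(Y_j,Y_j)$ rejects $(Y',Y')$. So $(R',Y)$ is a witness.

For each $k$, the displayed program is given by a scheme with parameters $Y,Y_1,\dots,Y_k$. Lemma 4 applies. ∎

If there are no hidden write-only atoms, the result also covers the cofinite alphabets of Truszczyński and Woltran (2009). Let $U^c$ be the set of all atoms outside $U$. The following is proved in the appendix.

**Proposition 1.** *Let an instance with $A\subseteq V$ be $\sigma$-equivalent relative to $\mathcal{HB}(A,B)$. Then, for every $R\in\mathcal{HB}(A\cup U^c,B\cup U^c)$, the $\sigma$-models of $P\cup R$ and $Q\cup R$ have the same restrictions to $V\cup U^c$.*

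**Theorem 2.** *The problem $\mathrm{supp}_N(\pi)$ is tame for every profile $\pi$.*

*Proof.* Let $(R,Y)$ be a witness with $R$ normal. All obligations of $(P,Y)$ have first component $Y$, so $R_Y$ rejects them. By Lemma 2, $(R_Y,Y)$ is a witness. The program $R_Y$ has at most one body, and Lemma 4 applies. ∎

We now show that the bound in Theorem 1 is necessary.

**Theorem 3.** *If $\eta=\infty$, then $\sigma^n_D(\pi)$ is $\Pi^0_1$-hard for each semantics $\sigma$, even for chains with $B=V=\emptyset$.*

*Proof.* Take a chain frame with one track per letter of $\Gamma$, and let $A$ be the set of atoms on these tracks. Contexts are sets of disjunctive facts over $A$, so their models are closed under supersets. Say that $R$ *accepts* a pair $(S,N)$, where $N\subseteq S\subseteq A$, if $S\models R$ and $S\setminus\{a\}\not\models R$ for all $a\in N$.

For a regular set $\mathcal G$ of such pairs we define a program $G$. It guesses $(S,N)\in\mathcal G$ on local atoms $s_a,n_a$. For each $a\in A$ it also contains
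$$\leftarrow a,\mathit{not}\ s_a;\qquad \leftarrow s_a,\mathit{not}\ a;\qquad a\leftarrow \mathit{not}\ \bar s_a,\mathit{not}\ n_a .$$
These rules make $S$ the set of true atoms of $A$, and support exactly those in $S\setminus N$. Hence $G\cup R$ has a supported model if and only if $R$ accepts a pair in $\mathcal G$.

Only constraints of $G\cup R$ have positive body literals. So the reduct with respect to a supported model $Y$ contains, for each $a\in Y$, a disjunctive fact whose only atom in $Y$ is $a$. It follows that $Y$ is stable, and the three semantics coincide on $G\cup R$.

Let $Q$ be the program for the pairs

* $(d,\emptyset)$, where $d$ is a full configuration, and
* $(S,\{a\})$, where $c'\subseteq S\subseteq c\cup c'$ and $a\in S\setminus c'$ for some step $c\to c'$.

Let $P$ be the program for these pairs together with $(c_0,\emptyset)$. Both sets of pairs are regular. A context separates $P$ and $Q$ exactly when it accepts $(c_0,\emptyset)$ and no pair of $Q$. We show that such a context exists for length $n$ if and only if $n$ is safe.

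Let $R$ be such a context, let $c\models R$, and let $c\to c'$. Then $c\cup c'\models R$. No pair of the second kind is accepted, so we can delete the atoms outside $c'$ one by one and keep a model. Thus $c'\models R$. All reachable configurations are therefore models of $R$. No pair of the first kind is accepted, so none of them is full.

Conversely, let $n$ be safe. Let $R$ consist of the disjunctive facts $A\setminus Z$, for all $Z\subseteq A$ that contain no reachable configuration. A subset of $A$ is a model of $R$ exactly when it contains a reachable configuration. So $c_0$ is a model and no full configuration is. Consider a pair $(S,\{a\})$ of the second kind with $S\models R$. Because of the parity bit, the only configurations contained in $c\cup c'$ are $c$ and $c'$. One of them is reachable, and hence $c'$ is. As $c'\subseteq S\setminus\{a\}$, the pair is not accepted.

Thus all expansions are equivalent if and only if $\mathcal M$ does not halt. ∎

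**Corollary 1.** *The problem $\mathrm{supp}_D(\pi)$ is $\Pi^0_1$-complete if $\eta=\infty$, and tame otherwise. The problem $\mathrm{supp}_N(\pi)$ is always tame.*

## 5 Suppmin-equivalence

### 5.1 Upper bounds

Disjunctive contexts are covered by Theorem 1, so we turn to normal ones.

**Theorem 4.** *If $\beta<\infty$ or $\omega\le1$, then $\mathrm{suppmin}_N(\pi)$ is tame.*

*Proof.* If $\beta<\infty$, a context has at most $4^\beta$ distinct bodies, and Lemma 4 applies.

Let $\omega\le1$, and let $(R,Y)$ be a witness with $R$ normal. Let $R'$ consist of $R_Y$ and the rules
$$\big(A\setminus(B\cup Z)\big)\leftarrow\mathit{body}(Z),\qquad\text{where } Z\subset Y,\ Z\models P,\ Z|_B\ne Y|_B .$$
These rules are normal, since $|A\setminus B|\le1$. They reject the obligations $(Z,Z)$ with $Z|_B\neq Y|_B$, and $R_Y$ rejects all other obligations. So conditions (2) and (3) of Lemma 2 hold.

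A relevant pair rejected by the rule for $Z$ has the form $(Z',Z')$, with $Z'|_B=Z|_B$ and $Z'|_{A\setminus B}\subseteq Z$. Then $Z'|_A\subseteq Z$, so $r(Z,Z)$ rejects the pair, and by $(\ast)$ so does $R$. This gives (1).

Finally, $R'$ is given by a scheme whose parameters are $Y$ and the set of heads of $R_Y$. Lemma 4 applies. ∎

### 5.2 Lower bounds and exact complexity results

The constructions of this section serve for stable models too. Let $W$ be the set of atoms on some tracks of a frame, possibly together with some global atoms. We call an assignment $\kappa$ to the remaining atoms a *choice*. Suppose we are given a regular set of *admitted* choices, and families $\mathcal Z_\kappa$ of subsets of $W$ such that "$z\in\mathcal Z_\kappa$" is a regular property of $(\kappa,z)$.

Let $R$ be any program over $W$. We say that $z\subseteq W$ *fails* if $z\not\models R$ (for suppmin) or $z\not\models R^W$ (for stable).

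**Lemma 5.** *Let $\sigma$ be suppmin or stable. One can add local atoms and rules to the frame, in polynomial time, so that the program $S$ of each expansion has the following property. For every program $R$ over $W$, all $\sigma$-models of $S\cup R$ contain $W$. One exists if and only if $W\models R$ and, for some admitted $\kappa$, all members of $\mathcal Z_\kappa$ fail.*

*Proof.* The program $S$ guesses an admitted choice. Express "$z\in\mathcal Z_\kappa$" by clauses with a set $J$ of auxiliary atoms. With new global atoms $s$ and $u$, add
$$\leftarrow\mathit{not}\ u;\qquad u\leftarrow s;\qquad s\leftarrow s;\qquad v\leftarrow s\quad(v\in W\cup J).$$
For each clause $p_1\vee\dots\vee p_k\vee\neg q_1\vee\dots\vee\neg q_l$, add
$$s\vee p_1\vee\dots\vee p_k\leftarrow q_1,\dots,q_l .$$

A supported model $Y$ of $S\cup R$ contains $u$, hence $s$, and hence $W\cup J$. Its other atoms form a guess of an admitted choice $\kappa$. Conversely, each such $Y$ is a supported model of $S\cup R$, provided that $W\models R$.

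Let $Z\subset Y$ be a model of $S$ or of $S^Y$. It makes the same guess as $Y$. It does not contain $s$, for otherwise $Z=Y$. So it satisfies the clauses, and $Z|_W\in\mathcal Z_\kappa$. Conversely, each $z\in\mathcal Z_\kappa$ extends to a model $Z\subset Y$ of both $S$ and $S^Y$: add the guess, the atom $u$, and a suitable subset of $J$. Thus $Y$ has the required minimality exactly when all members of $\mathcal Z_\kappa$ fail. ∎

In both applications, $V=W$, and $P$ and $Q$ are obtained from Lemma 5. The program $P$ admits all choices of $Q$, with the same families, and some *extra* choices marked by a global atom. Hence $R$ separates $P$ and $Q$ exactly when the following three conditions hold:

* $W\models R$;
* for some extra choice, all members of its family fail;
* every choice of $Q$ has a member in its family that does not fail.

**Theorem 5.** *Let $\beta=\infty$. Then $\mathrm{suppmin}_N(\pi)$ is $\Pi^0_1$-hard if $\omega\ge2$, and $\mathrm{stable}_N(\pi)$ is $\Pi^0_1$-hard if $\alpha\ge2$. Both claims hold for chains with $A\subseteq V$.*

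*Proof.* In a chain frame, let $W$ consist of the letter tracks and two global atoms $o_1,o_2$. Put $A=\{o_1,o_2\}$. Put $B=W\setminus A$ for suppmin, and $B=W$ for stable. We write $c+o_i$ for $c\cup\{o_i\}$.

The choices of $Q$ are the steps $c\to c'$, with families $\{c+o_2,\ c'+o_1\}$. There is one extra choice. Its family consists of all configurations, the set $c_0+o_2$, and the sets $d+o_1$ for all full $d$. We show that a normal context separates the programs of length $n$ if and only if $n$ is safe.

Let $R$ be a normal separating context. Every configuration $c$ fails. The violated rule has at most one head atom, so some $o_i$ is not in its head. Its body remains true in $c+o_i$: for stable the body is positive, and for suppmin it does not mention $o_i$. Hence at least one of $c+o_1$ and $c+o_2$ fails.

Suppose that $c+o_2$ fails and $c\to c'$. By the condition on the choices of $Q$, the set $c'+o_1$ does not fail. So $c'$ is not full, and $c'+o_2$ fails. Since $c_0$ is not full and $c_0+o_2$ fails, induction shows that $n$ is safe.

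Conversely, let $n$ be safe, and put
$$R=\{o_1\leftarrow c\mid c\text{ a reachable configuration}\}\cup\{o_2\leftarrow c\mid c\text{ any other configuration}\}.$$
Then $W\models R$ and every configuration fails. Distinct configurations are incomparable. So $c+o_2$ fails exactly when $c$ is reachable, and $c+o_1$ fails exactly when it is not. All members of the extra family thus fail. For a step $c\to c'$, the sets $c+o_2$ and $c'+o_1$ cannot both fail. Hence $R$ separates $P$ and $Q$. ∎

Next we show that the bound for tame problems cannot be improved in general. We use the following lemma, proved in the appendix. In it, each $X_i$ ranges over assignments to a list of tracks.

**Lemma 6.** *Given a deterministic automaton for a property $\varphi$ on a tree frame, it is 4EXPTIME-hard to decide whether some tree satisfies $\exists X_1\forall X_2\exists X_3\forall X_4\,\varphi$.*

**Theorem 6.** *If $\alpha=\beta=\infty$ and $\eta<\infty$, then $\mathrm{suppmin}_D(\pi)$ and $\mathrm{stable}_D(\pi)$ are 4EXPTIME-complete. Hardness holds with $A=B=V$.*

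*Proof.* Membership follows from Theorem 1. For hardness, let $A=B=W$ consist of tracks for $X_2$ and $X_3$ and a global atom $e$. We identify the subsets of $W\setminus\{e\}$ with the pairs $(X_2,X_3)$.

A choice of $Q$ is a value $\lambda$ for $X_2$, and its family consists of all pairs $(\lambda,X_3)$. An extra choice is a value $\kappa$ for $X_1$, and its family is
$$\mathcal Z_\kappa=\{(X_2,X_3)\mid \exists X_4\,\neg\varphi(\kappa,X_2,X_3,X_4)\}.$$
Automata for these families can be constructed in polynomial time.

Suppose that a context separates $P$ and $Q$ through the extra choice $\kappa$. For each $\lambda$, some pair $(\lambda,X_3)$ does not fail, and so lies outside $\mathcal Z_\kappa$. Hence the tree satisfies the sentence.

Conversely, suppose that the sentence holds with $X_1=\kappa$. Let $R=\{(W\setminus z)\leftarrow z\mid z\in\mathcal Z_\kappa\}$. The subsets of $W$ that fail are exactly the members of $\mathcal Z_\kappa$, and $W$ is not among them. Each $\lambda$ has a pair $(\lambda,X_3)\notin\mathcal Z_\kappa$, so $R$ separates $P$ and $Q$.

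The claim follows from Lemma 6, as 4EXPTIME is closed under complement. ∎

**Corollary 2.** *The problem $\mathrm{suppmin}_D(\pi)$ is $\Pi^0_1$-complete if $\eta=\infty$. The problem $\mathrm{suppmin}_N(\pi)$ is $\Pi^0_1$-complete if $\beta=\infty$ and $\omega\ge2$. In all other cases they are tame.*

## 6 Stable-equivalence

It remains to consider normal contexts. Here it also matters whether $P$ and $Q$ are normal.

### 6.1 Upper bounds

**Theorem 7.** *If $\beta<\infty$ or $\alpha\le1$, then $\mathrm{stable}_N(\pi)$ is tame. If $\alpha<\infty$, then $\mathrm{stable}^n_N(\pi)$ is tame.*

*Proof.* If $\beta<\infty$, the number of bodies is bounded and Lemma 4 applies. If $\alpha\le1$, all contexts are normal and $\eta\le1$, so Theorem 1 applies.

For the second claim, let $(R,Y)$ be a witness with $R$ normal and positive. Then $Y$ is the least model of the Horn program $P^Y\cup R$. Fix a derivation that obtains each atom of $Y$ once. The set $R_1$ of rules of $R$ that it uses has at most $\alpha$ elements. No proper subset of $Y$ is a model of $P^Y\cup R_1$, so $R_1$ rejects all obligations of $(P,Y)$. By Lemma 2, $(R_Y\cup R_1,Y)$ is a witness. Its context has at most $\alpha+1$ bodies, and Lemma 4 applies. ∎

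### 6.2 Lower bounds

Lemma 5 requires disjunction under stable models, so normal modules need a different construction. We develop Example 2. A context will supply a linear order on the positions of a word, and $Q$ will guess an error in the way this order aligns the rows of a computation. Error guessing of this kind is familiar from undecidability proofs for automata over infinite alphabets (Neven et al. 2004).

Let $\delta$ compute a letter of the next configuration of $\mathcal M$ from the three letters above it, with $\#$ standing for the margins. If the head has halted or leaves the row, it disappears. A word $v$ over $\Gamma\cup\{\#\}$ is *well formed* if it equals $u_0\#u_1\#\dots u_T\#$, where the *rows* $u_t$ are nonempty words over $\Gamma$, $u_0$ is an initial configuration, and $u_T$ contains a halting state. It is a *table* if, moreover, all rows have the same length and each arises from the previous one by $\delta$. A table exists if and only if $\mathcal M$ halts. We number positions from 1 and put $v_0=\#$.

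An *objection* to $v$ is a set of at most three assertions $j\prec i$ about distinct positions, defined as follows. If $v$ is not well formed, its only objection is $\emptyset$. Otherwise, let $x$ be a position in a row and $y$ a position in the next row, and put
$$\mathit{al}(x,y)=\{x\prec y,\ y\prec x+1\}.$$
The objections are:

1. $\{y\prec x\}$ and $\{x+1\prec y\}$, if $x$ and $y$ are the first positions of their rows;
2. $\mathit{al}(x,y)\cup\{y+1\prec x+1\}$ and $\mathit{al}(x,y)\cup\{x+2\prec y+1\}$, if neither $v_{x+1}$ nor $v_{y+1}$ is $\#$;
3. $\mathit{al}(x,y)$, if $v_y\ne\delta(v_{x-1},v_x,v_{x+1})$ or exactly one of $v_{x+1},v_{y+1}$ is $\#$.

A linear order on the positions *upholds* an objection if it satisfies all its assertions.

**Lemma 7.** *A word is a table if and only if some linear order upholds no objection to it.*

*Proof.* Given a table, order the positions by column and, within a column, by row. The separators form the last column. Then $\mathit{al}(x,y)$ holds exactly when $x$ and $y$ are in the same column, and no objection is upheld.

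Conversely, let an order uphold no objection. Then the word is well formed. Consider two consecutive rows. By (1), $\mathit{al}$ holds for their first positions. Suppose that $\mathit{al}(x,y)$ holds. By (3), $v_y$ is the letter prescribed by $\delta$, and either both rows end here or neither does. In the latter case, (2) gives $\mathit{al}(x+1,y+1)$. By induction, the rows have the same length and the second arises from the first by $\delta$. ∎

**Theorem 8.** *If $\alpha=\beta=\infty$, then $\mathrm{stable}^n_N(\pi)$ is $\Pi^0_1$-hard, even for chains with $A=B=V$.*

*Proof.* In a chain frame, let $A=B=V$ consist of tracks for the letters of $\Gamma\cup\{\#\}$ and two tracks with atoms $a_i$ and $b_i$. All other atoms are local.

The program $Q$ guesses a word on the letter tracks, together with an objection to it. For $s=1,2,3$, the $s$-th assertion $j\prec i$ is recorded by making atoms $\ell_{s,j}$ and $r_{s,i}$ true. If there is no $s$-th assertion, these two tracks are empty. The correct guesses form a regular set. The program $P$ makes the same guesses, but may also guess the empty set of assertions for any word.

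With global atoms $g_1,g_2,g_3$, both programs contain, for all $i$ and $s$, the rules
$$g_s\leftarrow a_i,\ell_{s,i};\qquad k_{s,i}\leftarrow\mathit{not}\ r_{s,i};\qquad k_{s,i}\leftarrow g_s;$$
$$b_i\leftarrow a_i,k_{1,i},k_{2,i},k_{3,i};\qquad\leftarrow\mathit{not}\ a_i;\qquad\leftarrow\mathit{not}\ b_i .$$
Fix a guessed word $v$ and set of assertions $O$. Unfolding the local atoms in the reduct leaves a Horn program $H(v,O)$. It consists of the letter atoms of $v$ as facts and, for each $i$, the rule
$$b_i\leftarrow a_i,\ \{a_j\mid (j\prec i)\in O\}.$$

Let $R$ be a normal program that avoids the local atoms. A set $Y$ of non-local atoms extends to a stable model with this guess exactly when three conditions hold: its letter atoms spell $v$, it contains all $a_i$ and $b_i$, and it is the least model of $H(v,O)\cup R^Y$. Every such $Y$ obtained with $Q$ is also obtained with $P$.

Assume that $\mathcal M$ does not halt. Let $Y$ be obtained with $P$ from a guess $(v,\emptyset)$. List the atoms of $Y$ in an order of derivation from $H(v,\emptyset)\cup R^Y$, and order the positions $i$ as the atoms $a_i$ appear in the list. The word $v$ is not a table, so by Lemma 7 this order upholds an objection $O$. When the list derives $b_i$ from $a_i$, every $a_j$ with $(j\prec i)\in O$ has already appeared. So the same list is a derivation from $H(v,O)\cup R^Y$. The set $Y$ is a model of that program, and hence its least model. Thus $Y$ is obtained with $Q$, and all expansions are equivalent.

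Assume that $\mathcal M$ halts. Let $v$ be a table of length $n$, and let $i_1,\dots,i_n$ list its positions in an order that upholds no objection. Put
$$R=\{a_{i_1}\leftarrow\}\cup\{a_{i_{t+1}}\leftarrow b_{i_t}\mid t<n\}.$$
The guess $(v,\emptyset)$ gives a stable model of $P\cup R$. A stable model of $Q\cup R$ with the same visible atoms would have to guess an objection $O$ to $v$. Some assertion $j\prec i$ of $O$ is false, so $i$ precedes $j$ in the list. Then $a_j$ can be derived only after $b_i$, while the only rule for $b_i$ requires $a_j$. Neither atom is derived, so $R$ separates $P$ and $Q$. ∎

The separating context consists of a fact and rules with a single body atom. The non-halting case allows any normal context that avoids the local atoms. The reduction therefore works for every class of contexts between these two, including normal contexts over cofinite alphabets.

**Corollary 3.** *The problems $\mathrm{stable}_D(\pi)$ and $\mathrm{stable}^n_D(\pi)$ are $\Pi^0_1$-complete if $\eta=\infty$. The problem $\mathrm{stable}_N(\pi)$ is $\Pi^0_1$-complete if $\beta=\infty$ and $\alpha\ge2$. The problem $\mathrm{stable}^n_N(\pi)$ is $\Pi^0_1$-complete if $\alpha=\beta=\infty$. In all other cases they are tame.*

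## 7 Discussion

Table 1 collects Corollaries 1–3.

**Table 1.** Each problem is $\Pi^0_1$-complete under the stated condition and in 4EXPTIME otherwise.

| Contexts | Semantics | Programs $P,Q$ | Undecidable exactly when |
|---|---|---|---|
| disjunctive | all three | normal or disjunctive | $\eta=\infty$ |
| normal | supp | normal or disjunctive | never |
| normal | suppmin | normal or disjunctive | $\beta=\infty$ and $\omega\ge2$ |
| normal | stable | disjunctive | $\beta=\infty$ and $\alpha\ge2$ |
| normal | stable | normal | $\alpha=\beta=\infty$ |

Modules that define atoms have $\omega=\eta=0$. Changes to them can always be verified against disjunctive contexts, and by Proposition 1 these contexts may use atoms of their own. For modules that complete definitions, verification against $\mathcal{HB}(A,B)$ is possible as long as boundedly many of the completed atoms are hidden. Restricting contexts to normal programs can work in either direction. It restores decidability for supported models, and it can destroy decidability for the other two semantics.

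The table also has a consequence for individual programs. Regard an instance as a structure whose elements are its atoms and rules. It has unary predicates for $P,Q,A,B,V$ and binary predicates for head, positive body and negative body occurrences.

**Corollary 4.** *Fix a row of Table 1, a semantics from that row, and a profile. Equivalence of the corresponding instances is definable by an MSO sentence if and only if the profile falls into the decidable case.*

*Proof.* The decidable problems are tame, and basic statements are expressible in MSO.

For the converse, we use the following theorem of Courcelle (1990): it is decidable whether a given MSO sentence holds in all structures generated by a given hyperedge-replacement grammar. A system is such a grammar for the structures of its expansions, with module names as nonterminals. A rule may be generated more than once, but a sentence can be relativized to a set containing one copy of each rule. An MSO definition of equivalence would therefore make the problem for systems decidable. ∎

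For supp- and suppmin-equivalence with projection, the proof of Theorem 1 thus provides a characterization in terms of interpretations whenever $B\subseteq V$ and $|A\setminus V|$ is bounded. Without a bound on $|A\setminus V|$, no MSO characterization exists. Nor is there one for strong equivalence of normal programs with hidden local atoms, if only normal contexts are allowed. Neither conclusion depends on a complexity assumption.

Several questions remain. We determined the exact complexity of the decidable problems only in the cases of Theorem 6, and we expect lower complexity in many of the others. We also assumed throughout that every atom a context can read is visible. This deserves separate study for supported minimal models, where a constraint that tests an atom also affects minimality. Finally, it would be useful to know how far decidability extends when the two versions of a module have different call structures.

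## Appendix

**Proof of Lemma 3.** We encode a subset of $U$ by marking, at every node of an expansion, the atoms of its scope that belong to the subset. A marking is *coherent* if each actual parameter has the same mark as the corresponding formal parameter. Coherent markings correspond bijectively to subsets of $U$. Relativizing the quantifiers to coherent markings changes only the quantifier-free part of the sentence.

A deterministic bottom-up automaton can evaluate that part. Its state records the module name, the marks of the parameters, and a constant number of bits for coherence and for the basic statements. Each atom is counted at the node that creates it, and each rule is inspected at the node that lists it. For a system of size $s$, there are $2^{\mathrm{poly}(s)}$ states and letters.

We eliminate the $k-1$ inner quantifier blocks by projection, complementation and the subset construction. Each block costs one exponential, so the final number of states is $k$-fold exponential. Nodes have at most $s$ children, so the transition tables are $k$-fold exponential too. The outermost block is handled by an emptiness test on marked expansions, which takes time polynomial in the size of the automaton. ∎

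**Proof of Proposition 1.** Let $Y\cup E$ be a $\sigma$-model of $P\cup R$, where $Y\subseteq U$ and $E\subseteq U^c$. For stable models, replace $R$ by $R^{Y\cup E}$. When applying Lemma 1 and $(\ast)$ to $R$, we add the atoms of $R$ outside $U$ to the universe and to both alphabets.

Let $R'\in\mathcal{HB}(A,B)$ consist of the rules $r(X,Z)$ for the obligations $(X,Z)$ of $(P,Y)$. For each of them, $(X\cup E,Z\cup E)$ is an obligation of $(P,Y\cup E)$. By $(\ast)$, we obtain:

$(\dagger)$ if $R'$ rejects a pair $(X,Z)$ of subsets of $U$, then $R$ rejects $(X\cup E,Z\cup E)$.

In particular, $R'$ does not reject $(Y,Y)$, so $Y$ is a $\sigma$-model of $P\cup R'$. By assumption, $Q\cup R'$ has a $\sigma$-model $Y'$ that agrees with $Y$ on $V\supseteq A\cup B$. Then $Y'\cup E\models Q\cup R$. We check that $R$ rejects every obligation of $(Q,Y'\cup E)$.

An obligation for an unsupported atom of $Y'$ is rejected by $(\dagger)$. An obligation for an atom of $E$ agrees, on all atoms of $R$, with the corresponding obligation of $(P,Y\cup E)$, so it is rejected too.

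The remaining obligations have the form $(Z\cup F,Z\cup F)$, with $Z\subseteq Y'$ and $F\subseteq E$. There are three cases.

1. If $F=E$, then $(Z,Z)$ is an obligation of $(Q,Y')$, and $(\dagger)$ applies.
2. Let $F\subset E$ and $Z|_B=Y|_B$. The pair $(Y\cup F,Y\cup F)$ is an obligation of $(P,Y\cup E)$. As $Z|_A\subseteq Y$, property $(\ast)$ applies.
3. Let $F\subset E$ and $Z|_B\neq Y|_B$. Then $(Z,Z)$ is an obligation of $(Q,Y')$, so some rule of $R'$ rejects it. Since $\mathit{body}(Y)$ is false in $Z$, this rule comes from an obligation of the form $(Z_0,Z_0)$. Now $(Z_0\cup F,Z_0\cup F)$ is an obligation of $(P,Y\cup E)$, and $(\ast)$ applies.

Thus $Y'\cup E$ is a $\sigma$-model of $Q\cup R$. The other inclusion is symmetric. ∎

**Proof of Lemma 6.** We use the nested counters of Stockmeyer (1974) and Sistla et al. (1987). In this proof, $\Sigma_k$ and $\Pi_k$ refer to quantifiers over tracks, followed by a property given by a deterministic automaton. Nodes are represented by singleton tracks. Such automata are closed under Boolean operations with polynomial overhead.

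For $m\ge1$, put $N_1=2^m$ and $N_{k+1}=N_k2^{N_k}$. For $k\le3$ we construct a $\Sigma_k$ formula $D_k(x,y)$, of size polynomial in $m$, stating that $y$ is a descendant of $x$ at distance $N_k$. An automaton with a binary counter checks $D_1$.

The formula $D_{k+1}(x,y)$ requires $y$ to be a proper descendant of $x$, and guesses marks and bits on the path between them. A *block* runs from a marked node to just before the next one. The formula states that:

* $x$ and $y$ are marked, and $D_k(x,x')$ holds for the first marked node $x'$ after $x$;
* the first block consists of zeros, and the last block is the only one that consists of ones;
* for all $u,v$ on the path with $D_k(u,v)$, the node $u$ is marked exactly when $v$ is;
* for all such $u,v$ with $v\ne y$, their bits differ exactly when all bits before $u$ in its block are 1.

The marks thus occur at the multiples of $N_k$. The blocks count from $0$ to $2^{N_k}-1$, least significant bit first, so the distance is $N_{k+1}$. Quantifying $x'$ existentially, we obtain an existential prefix followed by a conjunction of $\Sigma_k$ and $\Pi_k$ formulas. This has a $\Sigma_{k+1}$ prenex form.

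Every language in 4EXPTIME is accepted by an alternating machine in triply exponential space (Chandra et al. 1981). Fix such a machine with binary branching. For a given input, choose $m$ polynomially large so that $N_3-1$ cells suffice. We encode a finite accepting computation tree as follows. The root is a separator with one child. Each configuration is written along a path and followed by a separator, and branching occurs only at these separators. The nodes of each non-initial configuration also record the transition that produced it.

The sentence guesses such a labelling. An automaton checks this format and checks that all leaves are separators. It also checks that the first configuration is initial for the input, that the configurations above the leaves are accepting, and that below each other configuration the recorded transitions are those required by its state and scanned symbol.

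In addition, the sentence requires $D_3$ to hold between the root and the next separator. For all $u,v$ with $D_3(u,v)$, it requires that $u$ be a separator exactly when $v$ is. If they are not separators, the letter at $v$ must result from the letters at and next to $u$ under the transition recorded at $v$.

These conditions force every configuration to have $N_3-1$ cells and to follow from the one above it. So some tree satisfies the sentence exactly when the machine accepts. The sentence has a $\Sigma_4$ prenex form and is computable in polynomial time. ∎
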